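# Inexact Features Restore the Quadratic Sample Complexity of Unconstrained Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much error in the side information can be tolerated by inductive matrix completion without an incoherence constraint. Given $n$ exact features, the Multi-Phase Procrustes Flow of Zhang, Du and Gu uses $\widetilde O(n)$ entries and ends by minimizing an unconstrained least squares objective. We prove that under misspecification of relative size $\delta$, the minimizer of this objective has error $O(\delta)$ from $\widetilde\Theta(n+\delta^2n^2)$ entries and, in the worst case, no fewer. Below this threshold its error can be arbitrarily large, even for an incoherent rank-one matrix observed without noise. With $o(\delta^4n^2)$ entries, every stationary point can be asymptotically as inaccurate as the zero matrix. Penalizing the singular values does not repair the estimator: every monotone spectral penalty, however tuned, has error $\Omega(\delta^{2/3})$ below the threshold, and the exponent $2/3$ is optimal.

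## 1 Introduction

Inductive matrix completion estimates a $d\times d$ matrix from $m$ of its entries and from $n$ known features of each row and column. The matrix is modeled as $X_LM^*X_R^\top$, where $X_L,X_R$ hold the features and $M^*$ has rank $r$. In this discussion the rank, condition number and incoherence parameters are constants, and a tilde hides powers of $\log d$.

The first non-convex method for this model needed $\widetilde O(n^2)$ entries (Jain and Dhillon, 2013). Zhang, Du and Gu (2018) reduced this to $\widetilde O(n)$ with three phases: spectral initialization, gradient descent with projection onto incoherent factors, and plain gradient descent. Each projection is a costly convex program over all $d$ rows. Their algorithm is therefore designed to drop the constraint near the solution, and it converges to a stationary point of unconstrained least squares. They propose an extension to noisy side information as future work.

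Two kinds of stability guarantee have appeared since. One keeps the projection at every iteration and uses $\widetilde O(n)$ entries (Yang and Ma, 2026). The other needs no projection but uses $\widetilde O(n^2)$ entries (Zilber and Nadler, 2022). This leaves the following question:

**When the features are slightly wrong, can the incoherence constraint still be dropped with a sample size linear in $n$?**

We show that it cannot, and we locate the threshold. Let $\delta$ be the relative misspecification.

- If $m\ge\widetilde O(n+\delta^2n^2)$, every rank-constrained least squares minimizer has error $O(\delta)$, for all incoherent features and targets.
- If $m\le c\delta^2n^2$, every minimizer can have arbitrarily large error, and every stationary point can have error $\Omega(\min\{1,\delta^2n/\sqrt m\})$.
- In the same range, every monotone penalty on the singular values leaves error $\Omega(\delta^{2/3})$. A Frobenius penalty attains this rate once $m\ge\widetilde O(\delta^{-4/3}n)$.

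For fixed $\delta>0$, the whole gain from $n^2$ to $n$ is thus lost when the constraint is dropped.

### 1.1 Main Challenges and Technical Insights

Feature incoherence allows one feature to place almost all of its mass on a $1/n$ fraction of the rows, with a faint tail elsewhere. Suppose that this tail is correlated with the misspecification. A large coefficient on the feature then lowers the loss by about $\delta^2$, but it creates huge predictions on the few heavy rows. Those rows contain only about $m/n$ observations. A rank-one estimate can hide all of them by vanishing on the corresponding columns, at a cost of about $m/n^2$. Comparing gain and cost gives the threshold.

The exponent $2/3$ comes from a rotation. Turning the estimate by an angle $t$ toward the heavy feature leaves its singular values unchanged. At distance $O(t)$ from the truth, this harms the fit of the signal by only $O(t^3)$, while it still gains about $\delta^2$.

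The matching upper bound is harder. It must control all matrices of rank $r$, with no bound on their norm or coherence, at sample sizes where restricted isometry fails. We measure error by a truncated sum of squares. A factor with truncated error $\epsilon$ turns out to be approximable, uniformly over rows, by $\widetilde O(\epsilon n)$ vectors from a fixed dictionary, however large its norm is. This permits a union bound at every scale.

### 1.2 Organization and Notation

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the construction, Section 5 the theorems, and Section 6 the conclusions. All proofs are in the Appendix.

We write $[k]=\{1,\dots,k\}$. The norms $\|A\|_2$, $\|A\|_F$ and $\|A\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row norm, and $\|x\|$ is the Euclidean norm. The $k$-th singular value is $\sigma_k(A)$. The operator $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero. The symbols $c,C,c_1,c_2,\dots$ denote positive universal constants, and $c,C$ may change from line to line.

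## 2 Related Work

### 2.1 Low-Rank Matrix Completion

Without features, stable recovery is known under an entrywise constraint (Negahban and Wainwright, 2012). Under independent noise, a nuclear norm penalty alone is optimal (Chen et al., 2020).

The closest lower bound to ours is due to Krahmer and Stöger (2021). They construct descent directions of the nuclear norm that the sampling operator shrinks by a factor of about $\sqrt m/n$, and our way of hiding a few rows is in the same spirit. Their noise is chosen after the sample is drawn, and they exhibit a distant feasible point that need not be a minimizer. Our perturbation is fixed in advance and is small in every entry, and our bounds apply to the minimizers themselves. Kostin et al. (2023) prove an upper bound with square-root dependence on the noise for blind deconvolution. In sparse regression, Zhang, Wainwright and Jordan (2017) defeat a whole class of penalties with one design, as we do here.

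### 2.2 Matrix Completion with Side Information

The inductive model was introduced by Jain and Dhillon (2013) and Xu et al. (2013), the latter with a nuclear norm penalty. Chiang et al. (2015) and Ledent et al. (2022) give generalization bounds for imperfect features or noisy entries.

Zilber and Nadler (2022) prove restricted isometry, and stability of an unconstrained Gauss–Newton method, from $\widetilde O(n^2)$ entries. Yang and Ma (2026) prove stability of projected gradient descent from $\widetilde O(n)$ entries. They observe that the projection is inactive in their experiments, and they ask whether it can be removed. Theorem 5.2 shows that no iteration converging to an unconstrained stationary point can share their guarantee for general perturbations. Table 1 summarizes the comparison.

Table 1: Worst-case relative error under misspecification $\delta$. The lower bounds assume $m\ge Cn\log n$.

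| Estimator | Sample size | Error |
|:--|:--|:--|
| Projected gradient descent (Yang and Ma, 2026) | $\widetilde O(n)$ | $O(\delta)$ |
| Gauss–Newton (Zilber and Nadler, 2022) | $\widetilde O(n^2)$ | $O(\delta)$ |
| Least squares (**here**) | $\widetilde O(n+\delta^2n^2)$ | $O(\delta)$ |
| Least squares (**here**) | $m\le c\delta^2n^2$ | unbounded |
| Best stationary point (**here**) | $m\le c\delta^2n^2$ | $\Omega(\min\{1,\delta^2n/\sqrt m\})$ |
| Best spectral penalty (**here**) | $m\le c\delta^2n^2$ | $\Omega(\delta^{2/3})$ |
| Frobenius penalty at rank $r$ (**here**) | $\widetilde O(\delta^{-4/3}n)$ | $O(\delta^{2/3})$ |

## 3 Problem Setup and Preliminaries

Let $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns. Put $n=\max\{n_1,n_2\}$ and $d=\max\{d_1,d_2\}\ge3$. Let $M^*=\bar U\Sigma\bar V^\top$ be a compact singular value decomposition, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and $\kappa=\sigma_1^*/\sigma_r^*$. The data matrix is
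$$L=L^*+E,\qquad L^*=X_LM^*X_R^\top,$$
where $E$ is the misspecification. Each position belongs to the observed set $\Omega$ independently with probability $p$, and $m=pd_1d_2$. We use the two assumptions of Zhang, Du and Gu (2018).

**Assumption 3.1** (Target incoherence). $\|X_L\bar U\|_{2,\infty}^2\le\mu_0r/d_1$ and $\|X_R\bar V\|_{2,\infty}^2\le\mu_0r/d_2$.

**Assumption 3.2** (Feature incoherence). $\|X_L\|_{2,\infty}^2\le\mu_1n_1/d_1$ and $\|X_R\|_{2,\infty}^2\le\mu_1n_2/d_2$.

Define $\mathcal A(M)=p^{-1/2}\mathcal P_\Omega(X_LMX_R^\top)$ and $\|M\|_\Omega=\|\mathcal A(M)\|_F$. The loss and the observed size of the misspecification are
$$\mathcal L(M)=p^{-1}\|\mathcal P_\Omega(X_LMX_R^\top-L)\|_F^2,\qquad \xi=p^{-1/2}\|\mathcal P_\Omega(E)\|_F .$$
Thus $\mathcal L(M^*)=\xi^2$, and $\xi^2$ has mean $\|E\|_F^2$ when $E$ is fixed. The last phase of Multi-Phase Procrustes Flow runs gradient descent on
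$$f(U,V)=\tfrac12\mathcal L(UV^\top)+\tfrac18\|U^\top U-V^\top V\|_F^2,\qquad U\in\mathbb R^{n_1\times r},\ V\in\mathbb R^{n_2\times r}.\tag{3.1}$$

**Definition 3.3.** A *spectral penalty* is a function $\mathcal R:\mathbb R^{n_1\times n_2}\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that $\mathcal R(M')\le\mathcal R(M)$ whenever $\sigma_k(M')\le\sigma_k(M)$ for all $k$.

Examples are rank constraints, the nuclear norm, Schatten norms and quasi-norms, the corresponding ball constraints, and sums of these. Weight decay on $U,V$ is also covered, since it amounts to a nuclear norm penalty with a rank constraint.

## 4 The Proposed Construction

Take $n_1=n_2=n$, and let $d_1=d_2=d$ be any multiple of $4n$. Partition the rows into sets $I_+,I_-$ of size $d/4$ and sets $I_1,\dots,I_n$ of size $d/(2n)$. Partition the columns into sets $J_1,\dots,J_n$ of size $d/n$. Let $\chi_I$ be the indicator vector of $I$, scaled to unit norm, and put
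$$x_0=(\chi_{I_+}+\chi_{I_-})/\sqrt2,\qquad z=(\chi_{I_+}-\chi_{I_-})/\sqrt2,\qquad v^*=n^{-1/2}(1,\dots,1)^\top .$$
For $\delta>0$ and $\theta\in(0,1/2]$, define
$$\begin{aligned}
X_L&=\big[\,x_0,\ \ \theta z+\sqrt{1-\theta^2}\,\chi_{I_2},\ \ \chi_{I_3},\dots,\chi_{I_n}\big],&X_R&=[\chi_{J_1},\dots,\chi_{J_n}],\\
M^*&=e_1v^{*\top},&E&=\delta\,z\,(X_Rv^*)^\top .
\end{aligned}\tag{4.1}$$
The second column of $X_L$ is the heavy feature, and $\theta z$ is its tail. Here $r=\kappa=\sigma_1^*=1$, and both assumptions hold with $\mu_0=\mu_1=2$.

The misspecification is mild. We have $\|E\|_F=\delta$ and $|E_{ij}|=\delta|L^*_{ij}|$ for all $i,j$. The data matrix $L=(x_0+\delta z)(X_Rv^*)^\top$ is itself incoherent and of rank one. It would lie exactly in the feature span if the entries of one column of $X_L$ were multiplied by $1\pm\delta$. Errors measured against $L$ and against $L^*$ differ by at most $\delta$.

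All the lower bounds concern the range
$$\delta\le c_1,\qquad c_2\,n\log n\le m\le c_1\delta^2n^2,\tag{4.2}$$
where $n\ge3$, $c_1$ is sufficiently small and $c_2$ is sufficiently large.

## 5 Main Theory

The first three theorems concern instance (4.1) under condition (4.2). They hold on one event of probability at least $1-4/n$, on which $0.9\delta^2\le\xi^2\le1.1\delta^2$.

**Theorem 5.1** (Global minimizers). For every $\theta\in(0,1/2]$ and every $r'\ge1$, each minimizer $\widehat M$ of $\mathcal L$ over matrices of rank at most $r'$ satisfies
$$\|\widehat M-M^*\|_F\ge\delta/(2\theta).$$

Since $\theta$ is free, the error admits no bound in terms of $n,d,m,\delta,\mu_0,\mu_1$. One might hope that a local method stops at a better point. The next theorem shows that there may be no such point.

**Theorem 5.2** (Stationary points). There is a constant $c_3$ such that, for $\theta=c_3\sqrt m/(\delta n)$, every stationary point $(u,v)$ of (3.1) satisfies
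$$\|uv^\top-M^*\|_F\ge\frac{t}{\sqrt{1+t^2}},\qquad t=\frac{\delta^2n}{2c_3\sqrt m}.$$

If $m=o(\delta^4n^2)$, the bound tends to $1$, which is the error of the zero matrix. The theorem applies to every limit of gradient descent with a constant step size and to every fixed point of alternating minimization, whatever the initialization.

**Theorem 5.3** (Spectral penalties). There is a constant $c_4$ such that the following holds for $\theta=\delta^{1/3}/c_4$. For every spectral penalty $\mathcal R$, each minimizer $\widehat M$ of $\mathcal L+\mathcal R$ satisfies
$$\|\widehat M-M^*\|_F>\tfrac14c_4\,\delta^{2/3}.$$
The penalty may depend on the observations and on $M^*$.

**Remark 5.4.** The instance is easy for other methods. On the same event, $p^{-1}\|X_L^\top\mathcal P_\Omega(E)X_R\|_2\le\delta$. Theorem 1 of Yang and Ma (2026) bounds the limiting error of projected gradient descent by a constant times this quantity once $m\ge Cn\log d$. Moreover, if $d=4n$, ignoring the features recovers $L$ exactly from $O(n\log^2n)$ entries (Recht, 2011).

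We turn to the upper bounds, which hold for arbitrary features and rank. Let $\ell=c_5\mu_0r\log d$, with $c_5$ sufficiently large.

**Theorem 5.5** (Global lower isometry). Suppose Assumptions 3.1 and 3.2 hold and $m\ge\ell^7\mu_1n$. With probability at least $1-C/d$, for every $M$ of rank at most $r$, the difference $\Delta=M-M^*$ satisfies
$$\|\Delta\|_\Omega\ge\min\Big\{\frac12\|\Delta\|_F,\ \frac{\sigma_r^*\sqrt m}{\ell^8\mu_1n}\Big\}\tag{5.1}$$
and
$$\sum_{i,j}\min\Big\{[X_L\Delta X_R^\top]_{ij}^2,\ \frac{\sigma_r^{*2}}{d_1d_2}\Big\}\le\ell^6\|\Delta\|_\Omega^2.\tag{5.2}$$

No incoherence or norm bound is imposed on $M$, and the sample size does not depend on $\kappa$.

**Corollary 5.6** (Stability). On the event of Theorem 5.5, let $E$ be arbitrary. Let $\widehat M$ have rank at most $r$ and satisfy $\mathcal L(\widehat M)\le\mathcal L(M^*)$, as every minimizer at rank $r$ does.

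1. If $m\ge5\ell^{16}(\mu_1n\,\xi/\sigma_r^*)^2$, then $\|\widehat M-M^*\|_F\le4\xi$.
2. Let $\widehat L$ be $X_L\widehat MX_R^\top$ with its entries clipped to $[-b,b]$, where $b=\mu_0r\sigma_1^*/\sqrt{d_1d_2}$. Then $\|\widehat L-L^*\|_F\le\kappa\ell^4\xi$, with no condition on $\xi$.

Part 1 and Theorem 5.1 give the threshold $\widetilde\Theta(n+\delta^2n^2)$. The term $n$ is needed already to observe every column group of (4.1). Part 2 shows that the failure below the threshold is carried by abnormally large predictions, so one entrywise correction removes it.

Finally, the exponent in Theorem 5.3 cannot be lowered.

**Theorem 5.7** (Attaining the exponent). Suppose Assumptions 3.1 and 3.2 hold and $m\ge C\mu_0\mu_1rn\log d$. With probability at least $1-1/d$, for every $E$ and $\lambda>0$, each minimizer $\widehat M$ of $\mathcal L(M)+\lambda\|M\|_F^2$ over matrices of rank at most $r$ satisfies
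$$\|\widehat M-M^*\|_F\le\lambda\|M^*\|_F+\frac{\xi}{\sqrt\lambda}+C\sigma_1^*\sqrt{\frac{\mu_0\mu_1r^2n\log d}{m}}.$$

If $\xi=O(\delta\|M^*\|_F)$, the choice $\lambda=\delta^{2/3}$ gives relative error $O(\delta^{2/3})$ once $m\ge C\delta^{-4/3}\mu_0\mu_1r^2n\log d$. Hence, for rank one and bounded incoherence, the best worst-case error among spectral penalties is $\Theta(\delta^{2/3})$ throughout the range $C\delta^{-4/3}n\log d\le m\le c_1\delta^2n^2$.

## 6 Conclusions and Future Work

The unconstrained objective in the last phase of Multi-Phase Procrustes Flow tolerates misspecification up to $\widetilde\Theta(\sqrt m/n)$ and no more. Beyond that level, no spectral penalty restores an error proportional to the misspecification.

Our lower bounds concern minimizers and stationary points for worst-case features. They do not cover early stopping or post-processing. Our upper bounds concern estimators and make no claim about running time, and the powers of $\ell$ are not optimized. We have not determined the best rate of a spectral penalty when $m\ll\delta^{-4/3}n\log d$, or the threshold for independent mean-zero noise.

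## A Proofs of the Main Results

We first compute the loss of instance (4.1). For $g\in\{+,-,2,\dots,n\}$ and $j\in[n]$, let
$$w_{gj}=\frac{|\Omega\cap(I_g\times J_j)|}{p|I_g||J_j|},\qquad \zeta_j=\frac{w_{+j}-w_{-j}}{w_{+j}+w_{-j}},\qquad\gamma_j=(1-\theta^2)w_{2j},$$
with $0/0=0$. Let $B=\{j:w_{2j}>0\}$ index the column groups in which a heavy row is observed. Write $M_1,M_2\in\mathbb R^n$ for the first two rows of $M$, and put $x=M_1-v^*$ and $y=\theta M_2-\delta v^*$. The residual is constant on each block $I_g\times J_j$, so
$$\mathcal L(M)=\Phi(x,y)+\sum_{j\in B}\gamma_jM_{2j}^2+\sum_{g\ge3}\sum_jw_{gj}M_{gj}^2,\qquad\Phi(x,y)=\sum_j\sum_\pm\frac{w_{\pm j}}2(x_j\pm y_j)^2.\tag{A.1}$$

With probability at least $1-4/n$,
$$w_{\pm j}\in[0.9,1.1]\ \text{ for all }j,\qquad|B|\le\frac mn,\qquad\sum_j\gamma_j\le2n,\qquad\Big|\frac1n\sum_j\zeta_j\Big|\le\sqrt{\frac{2\log n}n}\le\delta.\tag{A.2}$$
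Indeed, the count in $I_\pm\times J_j$ is binomial with mean $m/(4n)$, so the first claim follows from Chernoff's bound. The count in the rows $I_2$ has mean $m/(2n)$ and is at most $m/n$ with probability at least $1-1/n$. This gives the next two claims. The $\zeta_j$ are independent, symmetric and bounded by one, so Hoeffding's inequality and (4.2) give the last.

Sections A.1–A.3 are deterministic given (A.2). They use the following consequence of (A.1): a zero column of $M$ contributes at most $1.1(1+\delta^2)/n\le2/n$ to the loss. Thus, if all columns in $B$ vanish, they contribute at most $2m/n^2$ in total.

The bounds on $\xi^2=\Phi(0,-\delta v^*)$ follow from (A.2). So does the bound in Remark 5.4, because the matrix there has only two nonzero rows, with entries $\delta v_j^*(w_{+j}-w_{-j})/2$ and $\theta\delta v_j^*(w_{+j}+w_{-j})/2$.

### A.1 Proof of Theorem 5.1

*Proof.* Minimizers exist, since $\Phi$ is coercive in $(M_1,M_2)$ and the other rows may be set to zero. Let $v$ agree with $v^*$ outside $B$ and vanish on $B$. By (A.1), the rank-one matrix $(e_1+\delta\theta^{-1}e_2)v^\top$ has zero loss on the columns outside $B$. Hence $\mathcal L(\widehat M)\le2m/n^2$.

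Since $\Phi(x,y)\ge0.9\|y\|^2$, condition (4.2) gives $\|\theta\widehat M_2-\delta v^*\|\le\delta/2$. Therefore $\|\widehat M-M^*\|_F\ge\|\widehat M_2\|\ge\delta/(2\theta)$. ∎

### A.2 Proof of Theorem 5.2

*Proof.* Note that $t=\delta/(2\theta)$, and that $\theta\le1/2$ when $c_1$ is small in terms of $c_3$.

The derivative of $f(e^\lambda u,e^{-\lambda}v)$ at $\lambda=0$ is $(\|u\|^4-\|v\|^4)/2$. A stationary point therefore has $\|u\|=\|v\|$, and it is stationary for $(u,v)\mapsto\mathcal L(uv^\top)$. If $u_1=0$, the error is at least $1$. Otherwise rescale the factors so that $u_1=1$, which preserves this last property, and put $s=u_2$.

The last sum in (A.1) is homogeneous quadratic in $(u_3,\dots,u_n)$, and no other term involves these variables. Stationarity forces it to vanish. As it is nonnegative, its whole gradient vanishes too. So $(s,v)$ is stationary for the remaining terms, which equal
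$$\sum_j\Big[(A_j+\gamma_js^2)v_j^2-\frac{2P_jv_j}{\sqrt n}+\frac{Q_j}n\Big].$$
Here, with $\phi=\theta s$,
$$A_j=\sum_\pm\frac{w_{\pm j}}2(1\pm\phi)^2,\qquad P_j=\sum_\pm\frac{w_{\pm j}}2(1\pm\phi)(1\pm\delta),\qquad Q_j=\sum_\pm\frac{w_{\pm j}}2(1\pm\delta)^2.$$
This function is strictly convex in $v$. Its minimum over $v$, denoted $\Psi(s)$, must therefore satisfy $\Psi'(s)=0$. Lagrange's identity gives $A_jQ_j-P_j^2=w_{+j}w_{-j}(\delta-\phi)^2$, so
$$\Psi(s)=\frac1n\sum_j\frac{w_{+j}w_{-j}(\delta-\phi)^2}{A_j}+\frac1n\sum_{j\in B}\frac{P_j^2}{A_j}\,\psi\Big(s\sqrt{\gamma_j/A_j}\Big),\qquad\psi(a)=\frac{a^2}{1+a^2}.$$

Suppose $|s|\le t$, so that $|\phi|\le\delta/2$. Then $A_j\in[0.9,1.2]$ and $|P_j|\le2$, and the derivatives $A_j',P_j'$ with respect to $\phi$ are at most one in absolute value. The $s$-derivative of each term in the first sum is
$$-\theta\,\frac{w_{+j}w_{-j}(\delta-\phi)}{A_j}\Big(2+\frac{(\delta-\phi)A_j'}{A_j}\Big)\le-\frac{\theta\delta}2.$$
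The functions $\psi(a)$, $\psi'(a)$ and $a\psi'(a)$ are bounded. Hence each term in the second sum has $s$-derivative at most $C(\theta+\sqrt{\gamma_j})$. By (A.2) and Cauchy–Schwarz, $\sum_{j\in B}\sqrt{\gamma_j}\le\sqrt{2m}$. Therefore
$$\Psi'(s)\le-\frac{\theta\delta}2+C\Big(\frac{\theta m}{n^2}+\frac{\sqrt m}n\Big)\le\Big(2C-\frac{c_3}2\Big)\frac{\sqrt m}n<0$$
for $c_3>4C$, a contradiction.

Thus $|s|>t$. Finally, $\|uv^\top-M^*\|_F\ge\|\langle v,v^*\rangle u-e_1\|$. This is at least the distance from $e_1$ to the line through $u$, which is at least $t/\sqrt{1+t^2}$. ∎

### A.3 Proof of Theorem 5.3

*Proof.* Put $t=\delta/\theta=c_4\delta^{2/3}$ with $c_4\le1$. When $c_1$ is small in terms of $c_4$, we have $\theta\le1/2$ and $\delta\le t\le1/10$. Suppose $\|M-M^*\|_F\le t/4$. We construct $M'$ with no larger singular values and strictly smaller loss, which shows that $M$ does not minimize $\mathcal L+\mathcal R$. Below, $O(\cdot)$ is measured in Euclidean norm, with constants independent of $c_4$.

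Let $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_n)$. Completing the square gives
$$\Phi(x,y)=\sum_j\frac{w_{+j}+w_{-j}}2\,(x+Zy)_j^2+\sum_j\frac{2w_{+j}w_{-j}}{w_{+j}+w_{-j}}\,y_j^2,\tag{A.3}$$
and all the weights lie in $[0.9,1.1]$. We have $\|x\|,\|M_2\|\le t/4$. Hence $\|\theta M_2\|\le\delta/4$ and $3\delta/4\le\|y\|\le5\delta/4$.

**Right rotation.** Let $h=M_1-\delta Zv^*$. By the last part of (A.2),
$$\|h\|^2-\|M_1\|^2=-2\delta\langle v^*,Zv^*\rangle-2\delta\langle x,Zv^*\rangle+\delta^2\|Zv^*\|^2=O(t^2).$$
Let $Q$ be the plane rotation taking $M_1$ to a positive multiple of $h$. Then $\|Q-I\|_2=O(\delta)$, so $QM_1=h+O(t^2)$ and $QM_2=M_2+O(t^2)$.

**Left rotation.** Define
$$M_1''=\sqrt{1-t^2}\,QM_1-t\,QM_2=h+O(t^2),\qquad M_2''=t\,QM_1+\sqrt{1-t^2}\,QM_2=M_2+tv^*+O(t^2).$$
The corresponding residual vectors are
$$x''=x-\delta Zv^*+O(t^2),\qquad y''=y+\delta v^*+O(t^2)=\theta M_2+O(t^2).$$
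Thus $x''+Zy''=x+Zy+O(t^2)$. Since $x+Zy=O(t)$, the first sum in (A.3) changes by $O(t^3)$. The second sum falls from at least $0.9(3\delta/4)^2$ to at most $1.1(\delta/4)^2+O(t^3)$. Consequently
$$\Phi(x'',y'')\le\Phi(x,y)-\tfrac7{16}\delta^2+O(t^3).$$

**Deletion.** Let $M'$ have first two rows $M_1'',M_2''$ and all other rows zero, and then set its columns in $B$ to zero. This matrix is obtained by multiplying $M$ on each side by a contraction, so $\sigma_k(M')\le\sigma_k(M)$ for all $k$. By (A.1),
$$\mathcal L(M')\le\Phi(x'',y'')+\frac{2m}{n^2}\le\mathcal L(M)-\Big(\frac7{16}-Cc_4^3-2c_1\Big)\delta^2.$$
Choosing $c_4$ and then $c_1$ small completes the proof. ∎

### A.4 Proof of Theorem 5.5

By scaling, assume $\sigma_r^*=1$. Put $N=\mu_1n\ge n$ and $\nu=\mu_0r\ge r$, so that $\ell=c_5\nu\log d$. From here on, $c$ and $C$ do not depend on $c_5$. Define
$$a_i=\sqrt{d_1}\,X_L^\top e_i,\qquad b_j=\sqrt{d_2}\,X_R^\top e_j,\qquad\alpha_i=\bar U^\top a_i,\qquad\beta_j=\bar V^\top b_j .$$
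We write $\operatorname{avg}$ for a uniform average over rows, columns or entries, and $\pi(S)$ for the fraction of them that lie in $S$. Each of the four families of vectors has average outer product equal to the identity. Also $\|a_i\|^2,\|b_j\|^2\le N$ and $\|\alpha_i\|^2,\|\beta_j\|^2\le\nu$.

Write $\Delta(i,j)=a_i^\top\Delta b_j$. Then $\|\Delta\|_F^2=\operatorname{avg}\Delta(i,j)^2$ and $\|\Delta\|_\Omega^2=m^{-1}\sum_{\Omega}\Delta(i,j)^2$. We use the latter formula also for subsets of $\Omega$. The left side of (5.2) is
$$\epsilon=\operatorname{avg}\min\{\Delta(i,j)^2,1\}.$$

The next three lemmas are proved in Section B. Under the hypotheses of Theorem 5.5, each holds with probability at least $1-C/d$, simultaneously for all $\Delta=M-M^*$ with $\operatorname{rank}(M)\le r$.

**Lemma A.1** (Large error). If $\epsilon>\ell^{-5}$, then $\|\Delta\|_\Omega^2\ge\epsilon^2/8$.

**Lemma A.2** (Intermediate error). If $1/N\le\epsilon\le\ell^{-5}$, then $\|\Delta\|_\Omega^2\ge\epsilon/(32\ell)$.

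**Lemma A.3** (Small error). If $0<\epsilon\le\min\{\ell^{-5},m/(N^2\ell^7)\}$, then $\epsilon\le C\|\Delta\|_\Omega^2$ and $\|\Delta\|_F\le1.4\|\Delta\|_\Omega+C\|\Delta\|_\Omega^2$.

*Proof of Theorem 5.5.* If $\epsilon=0$, then $\Delta=0$. Since $m/(N^2\ell^7)\ge1/N$, the three lemmas cover every $\epsilon>0$. Each gives $\epsilon\le\ell^6\|\Delta\|_\Omega^2$, which is (5.2).

For (5.1), first suppose $m>\ell^2N^2$. Apply Lemma C.1 to the outer products of the vectors $m^{-1/2}a_i\otimes b_j$, $(i,j)\in\Omega$, whose squared norms are at most $N^2/m$. With probability at least $1-1/d$, this gives $\|\Delta\|_\Omega\ge\|\Delta\|_F/2$ for all $\Delta$, as in Zilber and Nadler (2022).

Now suppose $m\le\ell^2N^2$ and $\|\Delta\|_\Omega<\sqrt m/(\ell^8N)$. Then $\|\Delta\|_\Omega\le\ell^{-7}\min\{1,\sqrt m/N\}$, and (5.2) gives $\epsilon\le\ell^{-8}\min\{1,m/N^2\}$. Lemma A.3 applies and yields $\|\Delta\|_F\le2\|\Delta\|_\Omega$. ∎

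### A.5 Proof of Corollary 5.6

*Proof.* The triangle inequality gives $\|\widehat M-M^*\|_\Omega\le2\xi$. In part 1, this is strictly below the second term of the minimum in (5.1), so $\|\widehat M-M^*\|_F\le4\xi$.

For part 2, Assumption 3.1 gives $|L^*_{ij}|\le b$. Clipping therefore does not increase the error of any entry, and it caps that error at $2b$. By (5.2), $\|\widehat L-L^*\|_F^2\le(2\mu_0r\kappa)^2\ell^6(2\xi)^2\le\kappa^2\ell^8\xi^2$. ∎

### A.6 Proof of Theorem 5.7

*Proof.* The matrix $W=\mathcal A^*\mathcal A(M^*)-M^*$ is the sum of the independent centered matrices $m^{-1}(\mathbf 1_{(i,j)\in\Omega}-p)M^*(i,j)a_ib_j^\top$. Their norms are at most $\nu N\sigma_1^*/m$. Every row average and column average of $M^*(i,j)^2$ is at most $\nu\sigma_1^{*2}$, so the variance parameter is at most $\nu N\sigma_1^{*2}/m$. As in the initialization analysis of Zhang, Du and Gu (2018), Lemma C.2 gives $\|W\|_2\le C\sigma_1^*\sqrt{\nu N\log d/m}$ with probability at least $1-1/d$.

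Let $\widetilde M=M^*/(1+\lambda)$, $D=\widehat M-\widetilde M$ and $E_0=p^{-1/2}\mathcal P_\Omega(E)$. Comparing the objective at $\widehat M$ and $\widetilde M$ gives
$$0\ge\|\mathcal A(D)\|_F^2-2\langle\mathcal A(D),E_0\rangle+\lambda\|D\|_F^2-\frac{2\lambda}{1+\lambda}\langle D,W\rangle\ge-\xi^2+\lambda\|D\|_F^2-2\lambda\sqrt{2r}\,\|W\|_2\|D\|_F,$$
because $D$ has rank at most $2r$. Hence $\|D\|_F\le\xi/\sqrt\lambda+2\sqrt{2r}\|W\|_2$. Adding $\|\widetilde M-M^*\|_F\le\lambda\|M^*\|_F$ completes the proof. ∎

## B Proofs of the Technical Lemmas in Section A

### B.1 Two Deterministic Lemmas

For $H\in\mathbb R^{n_1\times r}$ and $G\in\mathbb R^{n_2\times r}$, write $h_i=H^\top a_i$ and $g_j=G^\top b_j$. Put $\mathcal E(H)=\operatorname{avg}\min\{\|h_i\|^2,1\}$, and define $\mathcal E(G)$ in the same way. The first lemma uses a skeleton decomposition (Goreinov et al., 1997) to choose factors with small truncated error.

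**Lemma B.1.** If $\operatorname{rank}(M)\le r$ and $0<\epsilon\le\ell^{-5}$, then
$$\Delta=\bar UF\bar V^\top+H\bar V^\top+\bar UG^\top+HKG^\top\tag{B.1}$$
for some $H,G$ and $F,K\in\mathbb R^{r\times r}$ with $\|F\|_F^2\le40\epsilon$, $\|K\|_2\le2$ and $\mathcal E(H),\mathcal E(G)\le\ell\epsilon$.

*Proof.* Let $q=\lceil32\nu\log d\rceil$. Draw rows $i_1,\dots,i_q$ and columns $j_1,\dots,j_q$ independently and uniformly. By Lemma C.1, each of
$$\Gamma_L=q^{-1}\sum_s\alpha_{i_s}\alpha_{i_s}^\top\succeq I/2,\qquad\Gamma_R=q^{-1}\sum_t\beta_{j_t}\beta_{j_t}^\top\succeq I/2$$
holds with probability at least $0.9$. Write $\varphi(i,j)=\min\{\Delta(i,j)^2,1\}$. By Markov's inequality, the same is true of each of
$$\sum_{s,t}\varphi(i_s,j_t)\le10q^2\epsilon,\qquad\operatorname{avg}_i\sum_t\varphi(i,j_t)\le10q\epsilon,\qquad\operatorname{avg}_j\sum_s\varphi(i_s,j)\le10q\epsilon.$$
Fix a draw with all five properties. Since $10q^2\epsilon<1$, no term of the first sum is truncated.

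Put $S=q^{-1}\sum_sa_{i_s}\alpha_{i_s}^\top\Gamma_L^{-1}$ and $R=q^{-1}\sum_tb_{j_t}\beta_{j_t}^\top\Gamma_R^{-1}$. Then $\bar U^\top S=\bar V^\top R=I$. Since $\|\Gamma_R^{-1}\|_2\le2$, we have $\|R^\top x\|^2\le(2/q)\sum_t(b_{j_t}^\top x)^2$ for all $x$, and similarly for $S$. So $F=S^\top\Delta R$ satisfies
$$\|F\|_F^2\le4q^{-2}\sum_{s,t}\Delta(i_s,j_t)^2\le40\epsilon.$$
It follows that $W=S^\top MR=\Sigma+F$ has an inverse $K$ with $\|K\|_2\le2$. As $\operatorname{rank}(M)\le r$, we obtain $M=(MR)K(S^\top M)$.

Set $H=\Delta R-\bar UF$ and $G=\Delta^\top S-\bar VF^\top$. Then $MR=\bar UW+H$ and $S^\top M=W\bar V^\top+G^\top$, which gives (B.1). Finally,
$$\min\{\|h_i\|^2,1\}\le2\sum_t\varphi(i,j_t)+2\|F^\top\alpha_i\|^2,$$
so $\mathcal E(H)\le(20q+80)\epsilon\le\ell\epsilon$. The same holds for $G$. ∎

The second lemma is the sparse approximation mentioned in Section 1.1. It plays the role that counting low-weight codewords plays in Khanna et al. (2024). Its last step is the familiar mistake-bound argument for covering numbers (Zhang, 2002).

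**Lemma B.2.** There is a dictionary of at most $2d$ vectors, depending only on $X_L$ and $N$, with the following property. Call a matrix *$k$-sparse* if its columns lie in the span of at most $k$ dictionary vectors. For every $H$ and $\tau\in(0,1]$, there is a $k$-sparse $H'$ with
$$k\le CN\,\mathcal E(H)\,\tau^{-2}\log d,\qquad\max_i\|h_i-h_i'\|\le\tau.$$
The same holds for $X_R$ and $G$.

*Proof.* Let $b=\max\{1,\lfloor d_1/(32N\log d)\rfloor\}$, so that $d_1/b\le64N\log d$. The rows can be partitioned into $b$ sets $P$, each satisfying $\Gamma_P=(b/d_1)\sum_{i\in P}a_ia_i^\top\succeq I/2$. This is trivial if $b=1$. Otherwise, by Lemma C.1, assigning the rows independently at random fails with probability at most $bn_1d^{-4}<1$. The dictionary consists of the vectors $a_i$ and $\Gamma_P^{-1}a_i$, where $P$ is the set containing $i$.

Given $H$, choose $P$ with $\sum_{i\in P}\min\{\|h_i\|^2,1\}\le\mathcal E(H)d_1/b$, and expand
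$$H=\frac b{d_1}\sum_{i\in P}\Gamma_P^{-1}a_ih_i^\top .$$
At most $\mathcal E(H)d_1/b$ terms have $\|h_i\|>1$. Since $\|\Gamma_P^{-1}\|_2\le2$, the sum $Y$ of the other terms satisfies
$$\|Y\|_F^2\le\frac{2b}{d_1}\sum_{i\in P:\ \|h_i\|\le1}\|h_i\|^2\le2\mathcal E(H).$$
While some $i\in[d_1]$ has $\|Y^\top a_i\|>\tau$, replace $Y$ by $Y-a_ia_i^\top Y/\|a_i\|^2$. Each step lowers $\|Y\|_F^2$ by at least $\tau^2/N$, so there are at most $2N\mathcal E(H)/\tau^2$ steps. Take $H'=H-Y$ with the final $Y$. ∎

### B.2 Proof of Lemma A.1

This proof and the next follow the small-ball method (Mendelson, 2015). They use Chernoff's bound: a fixed set $S$ of entries satisfies
$$|S\cap\Omega|\ge m\pi(S)/2\tag{B.2}$$
except with probability at most $e^{-m\pi(S)/8}$.

*Proof.* Consider the sets $\{(i,j):(a_i^\top(UV^\top-M^*)b_j)^2>\tau\}$ as $U,V,\tau$ vary. By Lemma C.3 there are at most $e^{Cnr\log d}\le e^{n\ell/16}$ of them. With probability at least $1-1/d$, (B.2) therefore holds for all those with $m\pi(S)\ge n\ell$.

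The set $S=\{\Delta(i,j)^2>\epsilon/2\}$ is of this form and has $\pi(S)\ge\epsilon/2$. Thus $m\pi(S)\ge N\ell^2/2\ge n\ell$, and $\|\Delta\|_\Omega^2\ge(\epsilon/2)(\epsilon/4)$. ∎

### B.3 Proof of Lemma A.2

*Proof.* **The event.** For $k\ge1$, let $\mathcal S_k$ consist of the sets
$$S=\big\{(i,j):4\Delta'(i,j)^2>\tau^2(1+\|h_i'\|^2+\|g_j'\|^2)\big\},\tag{B.3}$$
where $\Delta'$ is the right side of (B.1) with $k$-sparse $H',G'$ in place of $H,G$, and $F,K,\tau$ are arbitrary. There are at most $(2d)^{2k}$ choices of dictionary vectors. For each choice, (B.3) is defined by polynomials of degree at most six in $2kr+2r^2+1$ variables. Lemma C.3 gives $|\mathcal S_k|\le e^{k\ell^2/16}$. With probability at least $1-1/d$, (B.2) therefore holds for all $k$ and all $S\in\mathcal S_k$ with $m\pi(S)\ge k\ell^2$.

**A normalized error.** Take the representation (B.1), which reads
$$\Delta(i,j)=\alpha_i^\top F\beta_j+h_i^\top\beta_j+\alpha_i^\top g_j+h_i^\top Kg_j.$$
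Put $\omega_{ij}=(1+\|h_i\|^2+\|g_j\|^2)^{1/2}$. We claim that
$$\operatorname{avg}\min\{\Delta(i,j)^2/\omega_{ij}^2,\,1\}\ge c\,\epsilon/\nu.\tag{B.4}$$
Let $I=\{i:\|h_i\|^2>\nu\}$ and $J=\{j:\|g_j\|^2>\nu\}$. If $\pi(I)+\pi(J)\le\epsilon/2$, the claim holds because $\omega_{ij}^2\le3\nu$ on $I^c\times J^c$.

Otherwise assume by symmetry that $\pi(I)\ge\epsilon/4$, and fix $i\in I$. The numbers $(h_i^\top\beta_j)^2$ have average $\|h_i\|^2$ and are at most $\nu\|h_i\|^2$. So at least a fraction $1/(2\nu)$ of the columns have $|h_i^\top\beta_j|\ge0.7\|h_i\|$. At most a fraction $100\ell\epsilon\le1/(4\nu)$ have $\|g_j\|>0.1$. For at least a fraction $1/(4\nu)$ of the columns, we therefore have $\omega_{ij}^2\le3\|h_i\|^2$ and
$$|\Delta(i,j)|\ge0.7\|h_i\|-0.2\|h_i\|-0.1\sqrt\nu-\nu\sqrt{40\epsilon}\ge0.3\|h_i\|.$$
This proves (B.4).

**One level set.** Sort the numbers $\min\{|\Delta(i,j)|/\omega_{ij},1\}$ as $\tau_1\ge\tau_2\ge\cdots$. Their mean square is at most $(1+2\log d)\max_s s\tau_s^2/(d_1d_2)$. By (B.4), there is thus $\tau\in(0,1]$ for which $S_0=\{|\Delta(i,j)|\ge\tau\omega_{ij}\}$ satisfies $\tau^2\pi(S_0)\ge\epsilon/\ell$.

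Apply Lemma B.2 to $H$ and $G$ with accuracy $\tau'=\tau/(50\sqrt\nu)$. Since $N\epsilon\ge1$, the approximations are $k$-sparse for an integer $k$ with $1\le k\le N\ell^2\epsilon/\tau^2$. Define $\Delta'$ and $\omega'$ from them, with the same $F,K$. Then
$$|\Delta(i,j)-\Delta'(i,j)|\le2\sqrt\nu\,\tau'+2\tau'(\|h_i\|+\|g_j\|+\tau')\le0.16\,\tau\omega_{ij},\qquad|\omega_{ij}-\omega'_{ij}|\le0.03\,\omega_{ij}.$$
So the set $S$ in (B.3) contains $S_0$, and $|\Delta(i,j)|\ge\tau/4$ on $S$. Moreover, $m\pi(S)\ge N\ell^6\epsilon/\tau^2\ge k\ell^2$. Hence (B.2) applies, and $\|\Delta\|_\Omega^2\ge\tau^2\pi(S)/32\ge\epsilon/(32\ell)$. ∎

### B.4 Proof of Lemma A.3

*Proof.* **The event.** Let $\mathcal T=\{\bar UA^\top+B\bar V^\top:A\in\mathbb R^{n_2\times r},B\in\mathbb R^{n_1\times r}\}$. The projection of $a_ib_j^\top$ onto $\mathcal T$ has squared Frobenius norm at most $2\nu N$. By Lemma C.1, with probability at least $1-C/d$,
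$$\|T\|_\Omega\ge0.9\|T\|_F\ \text{ for all }T\in\mathcal T,\qquad\frac1m\sum_\Omega a_ia_i^\top\preceq8I,\qquad\frac1m\sum_\Omega b_jb_j^\top\preceq8I.\tag{B.5}$$

Next let $k_0=\lfloor m/(N\ell^3)\rfloor$. Consider the sets $J=\{j:\|g_j'\|>2/\ell\}$ for which $G'$ is $k_0$-sparse and $\pi(J)\le\ell^{-2}$. By Lemma C.3, there are at most $e^{Ck_0r\log d}\le e^{m/(N\ell^2)}$ of them. For each one, Lemma C.1 shows that
$$\Big\|\frac1m\sum_{(i,j)\in\Omega,\ j\in J}a_ia_i^\top\Big\|_2\le8\ell^{-2}\tag{B.6}$$
fails with probability at most $ne^{-8m/(N\ell^2)}$, since the mean of the sum has norm $\pi(J)$. So with probability at least $1-1/d$, (B.6) holds for all these sets, together with its counterpart for sets of rows.

**Discarding entries where both factors are large.** Write (B.1) as $\Delta=T+HKG^\top$ with $T\in\mathcal T$. Put $z=\|T\|_F$ and $\rho=\|F\|_F+\|H\|_F+\|G\|_F$. Apply Lemma B.2 with accuracy $1/\ell$. The approximations $H',G'$ are $k_0$-sparse, because $CN\ell^3\epsilon\log d\le m/(N\ell^3)$. The sets $I=\{i:\|h_i'\|>2/\ell\}$ and $J=\{j:\|g_j'\|>2/\ell\}$ satisfy $\pi(I),\pi(J)\le\ell^3\epsilon\le\ell^{-2}$. Let $\Omega'=\Omega\cap(I\times J)$.

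Outside $\Omega'$, one of $\|h_i\|,\|g_j\|$ is at most $3/\ell$, so $|h_i^\top Kg_j|\le(6/\ell)(\|h_i\|+\|g_j\|)$. By (B.5), $\|HKG^\top\|_{\Omega\setminus\Omega'}\le C\rho/\ell$.

On $\Omega'$ we use $|T(i,j)|\le\sqrt\nu(\|F^\top\alpha_i\|+\|h_i\|+\|g_j\|)$. By (B.6) and its counterpart, $\|T\|_{\Omega'}\le\sqrt{8\nu}\,\rho/\ell$. Therefore
$$\|\Delta\|_\Omega\ge\|T\|_\Omega-\|T\|_{\Omega'}-\|HKG^\top\|_{\Omega\setminus\Omega'}\ge0.9z-C\sqrt\nu\,\rho/\ell.\tag{B.7}$$

**Bounding $\rho$.** Write $H=\bar UA+H_\perp$ with $\bar U^\top H_\perp=0$. Projecting $T$ off the column space of $\bar U$ leaves $H_\perp\bar V^\top$, so $\|H_\perp\|_F\le z$. At most a fraction $\ell\epsilon\le1/(2\nu)$ of the rows have $\|h_i\|>1$, and $\|A^\top\alpha_i\|^2\le\nu\|A\|_F^2$ for every row. Hence
$$\frac{\|A\|_F}{\sqrt2}\le\Big(\operatorname{avg}\mathbf 1_{\|h_i\|\le1}\|A^\top\alpha_i\|^2\Big)^{1/2}\le\sqrt{\ell\epsilon}+\|H_\perp\|_F.$$
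The same argument applies to $G$, so $\rho\le C(z+\sqrt{\ell\epsilon})$.

It follows that $\|\Delta\|_F\le z+2\rho^2\le z+C(z^2+\ell\epsilon)$. Since $\sqrt\epsilon\le\|\Delta\|_F$ and $\epsilon\le\ell^{-5}$, we have $\ell\epsilon\le\ell^{-3/2}\|\Delta\|_F$. Absorbing this term gives
$$\|\Delta\|_F\le1.1z+Cz^2.\tag{B.8}$$
Thus $\sqrt\epsilon\le\min\{1,\|\Delta\|_F\}\le Cz$, and so $\rho\le C\sqrt\ell\,z$. Now (B.7) gives $\|\Delta\|_\Omega\ge(0.9-C\sqrt{\nu/\ell})z\ge0.8z$ for large $c_5$. Together with (B.8) and $\sqrt\epsilon\le Cz$, this proves both claims. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1** (Matrix Chernoff; Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each of spectral norm at most $R$. If $\mathbb EY=I$ and $\gamma\in(0,1)$, then $\mathbb P\{\lambda_{\min}(Y)\le1-\gamma\}\le De^{-\gamma^2/(2R)}$. For any mean and any $t\ge e^2\|\mathbb EY\|_2$, we have $\mathbb P\{\|Y\|_2\ge t\}\le De^{-t/R}$.

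**Lemma C.2** (Matrix Bernstein; Tropp, 2012). Let $Y_k$ be independent centered $n_1\times n_2$ matrices with $\|Y_k\|_2\le R$. Suppose $\sum_k\mathbb EY_kY_k^\top$ and $\sum_k\mathbb EY_k^\top Y_k$ both have spectral norm at most $v$. Then, for $t>0$,
$$\mathbb P\Big\{\Big\|\sum_kY_k\Big\|_2\ge t\Big\}\le(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Lemma C.3** (Sign patterns; Warren, 1968). Let $P_1,\dots,P_K$ be real polynomials of degree at most six in $D\ge1$ variables. As $\vartheta$ ranges over $\mathbb R^D$, the set $\{k:P_k(\vartheta)>0\}$ takes at most $(CK)^D$ values.
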